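# Complex-Weighted Reaction–Diffusion: A Complete Graph Invariant from One Shared Weight and Averaging over Node Numberings

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion on a complex-weighted graph can separate prescribed node classes in its steady state, but the known construction chooses the edge weights from those classes. We show that the weights need no information about the task. Add self-loops, give every edge the same non-real weight of modulus one, conjugated against the order of the node numbers, and add a logarithmic reaction term to the complex random walk. We prove that, for all but countably many small values of the reaction parameter, the steady state at a node, averaged over all numberings, is a single real number that determines the rooted connected graph up to isomorphism. The same parameters work for finite graphs of all sizes, with features from a fixed countable set. One depth-first numbering can replace the average. Both ingredients are necessary: a real shared weight is limited by the Weisfeiler–Leman test, and linear complex diffusion is incomplete even after averaging. These statements assume exact arithmetic, and uniform sampling can require exponentially many numberings. For local tasks on bounded-degree graphs with finitely many feature values, we give a network whose depth, precision and number of samples are independent of the graph size.

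## 1 Introduction

Graph Neural Networks (GNNs) based on diffusion are often analysed through their steady state. Heat diffusion loses most of its input in this limit [1]. Sheaf diffusion [2] and complex-weighted diffusion [3] do not have to. In particular, López Amado, Schwarz, Tian and Lambiotte [4] show that every partition of the nodes can be encoded in the phases of the steady state of a complex random walk. This motivates their Complex-Weighted Convolutional Network (CWCN).

**Limitations of Existing Guarantees.** The weights in [4, Theorem 1] are built from the partition to be recovered. The weight function of a CWCN can represent them if different edges have different pairs of features [4, Proposition 1]. Thus the information that separates the nodes is supplied by the labels or by the features. This leaves open what complex diffusion can extract from the graph itself, using weights fixed before the graph and the task are known.

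**Beyond Task-Dependent Weights.** Our starting point is a detail of the CWCN. To obtain a Hermitian matrix, it conjugates the weight of the edge $(i,j)$ when $i>j$. On a graph with constant features, every edge therefore carries one number $w$ in the direction of increasing node number and $\bar w$ in the other direction. For real $w$ the numbering disappears. For non-real $w$, one bit per edge remains.

These bits do not provide node identifiers: the leaves of a star, for example, fall into at most two types. We prove that they nevertheless suffice for full expressiveness. Moreover, the diffusion itself can read them once it is given a reaction term, an extension that [4] proposes as future work.

**Contributions.** All models below include self-loops.

- We give an explicit one-channel complex reaction–diffusion equation. For all but countably many values of its parameter in $(0,1/16)$, its steady state, averaged over numberings, is a complete invariant of finite connected rooted graphs with features in a fixed countable set. One depth-first numbering also determines the graph (Theorem 1).
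- We show that completeness fails for a real shared weight, and that it fails for linear diffusion with shared complex weights (Theorem 2).
- We prove that ReLU CWCNs with a constant weight function, averaged over numberings, realise every invariant task on any finite family of connected graphs with at least two nodes. Distinct features are not needed (Theorem 3).
- For local tasks on bounded-degree graphs with finitely many feature values, we obtain guarantees independent of the graph size (Theorem 4). For global tasks, exponentially many uniform samples can be necessary (Proposition 2).

## 2 Theoretical Background

**Problem Setting.** Graphs are finite, simple and undirected. Each node $v$ has a degree $d_v$ and a feature $\xi_v$ in a fixed countable set $\Xi\subset(0,1]$. Any countable set of feature vectors can be encoded in this way. A graph is *featureless* if $\xi$ is a fixed constant.

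A *rooted graph* $(G,v)$ is a connected graph with a distinguished node. Isomorphisms preserve features and roots. A *node-classification task* assigns a class to each rooted graph in some family, and isomorphic rooted graphs receive the same class. Every permutation-equivariant model is subject to this restriction.

### 2.1 Complex Random Walks With a Shared Weight

A *numbering* $\pi$ of $G$ is a linear order on its nodes. Let $N^+(v)$ and $N^-(v)$ be the sets of later and earlier neighbours of $v$. Let $\mathbf A_\pm$ be the matrices whose rows are the indicators of $N^\pm(v)$, and let $\mathbf D$ be the degree matrix. A numbering is *depth-first* if it lists the nodes in the order in which some depth-first search discovers them.

**Definition 1.** For $w=e^{i\theta}$, the weight matrix and the complex random walk Laplacian of $(G,\pi)$ are

$$
\mathbf W=\mathbf I+w\mathbf A_++\bar w\mathbf A_-,\qquad
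\mathbf L=\mathbf I-(\mathbf I+\mathbf D)^{-1}\mathbf W .
$$

This is the Laplacian of [3, 4], with the unit self-loops that are also added in the proof of [4, Theorem 1]. Note that $\|\mathbf L\|_\infty\le2$.

### 2.2 Complex Reaction–Diffusion

**Definition 2.** For $0<t<1/16$, *complex reaction–diffusion* is the evolution in time $s$ given by

$$
\frac{d\mathbf x}{ds}=-\mathbf L\mathbf x-\boldsymbol\xi-\frac1t\log\mathbf x. \tag{1}
$$

The state lies in $\mathcal D=\{\mathbf x\in\mathbb C^V:\|\mathbf x-\mathbf 1\|_\infty\le1/2\}$, and the principal logarithm acts on each coordinate. The associated network has one channel and identical layers:

$$
\mathbf x^{(0)}=\exp(-t\boldsymbol\xi),\qquad
\mathbf x^{(k+1)}=\exp\!\big(-t(\boldsymbol\xi+\mathbf L\mathbf x^{(k)})\big). \tag{2}
$$

**Proposition 1.** *Equation (1) has a unique steady state in $\mathcal D$. From any initial state in $\mathcal D$, the sup-norm distance to it decays at least as fast as $e^{-8s}$ under (1) and $6^{-k}$ under (2). The steady state extends holomorphically to $|t|<1/16$.*

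The proof is in Appendix A. We write $x_{G,\pi,v}(t)$ for the steady state at $v$ and define the *mean steady state*

$$
\bar x_{G,v}(t)=\frac1{|V|!}\sum_\pi x_{G,\pi,v}(t).
$$

It is invariant under isomorphisms. It is real for real $t$, because reversing $\pi$ conjugates $\mathbf L$.

### 2.3 Colour Refinement on Numbered Graphs

Set $c_0(v)=\xi_v$. Let $c_{k+1}(v)$ consist of $c_k(v)$ and the two multisets of values of $c_k$ on $N^+(v)$ and on $N^-(v)$. The *colour* of $v$ is the sequence $c(v)=(c_k(v))_{k\ge0}$. Using one multiset for all neighbours gives the usual Weisfeiler–Leman test (1-WL).

A partition of the nodes is *equitable* if any two nodes in the same cell have the same feature and, in each cell, equally many later neighbours and equally many earlier neighbours. We compare different graphs by taking their disjoint union. As usual, the partition by colour is the coarsest equitable partition.

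## 3 The Expressive Power of Complex Reaction–Diffusion

Our main result uses one equation for all graphs and all tasks.

**Theorem 1.** *Let $|w|=1$ and $w\notin\mathbb R$. There is a countable set $\mathcal E$, depending only on $w$ and $\Xi$, such that the following statements hold.*

1. *The functions $t\mapsto\bar x_{G,v}(t)$, one for each isomorphism class of rooted graphs, are linearly independent over $\mathbb C$.*
2. *For $t\in(0,1/16)\setminus\mathcal E$ and all rooted graphs,*
$$\bar x_{G,v}(t)=\bar x_{H,u}(t)\iff(G,v)\cong(H,u).$$
*Moreover, $\sum_v\bar x_{G,v}(t)$ determines $G$ up to isomorphism among all finite graphs, connected or not.*
3. *For the same $t$, if $\pi$ and $\pi'$ are depth-first numberings of connected graphs and $x_{G,\pi,v}(t)=x_{H,\pi',u}(t)$, then $(G,v)\cong(H,u)$.*

*Proof sketch.* At the steady state, the logarithms of the node values are linear expressions in the node values. Ax's theorem on exponentials of power series then implies that nodes of different colours have linearly independent steady states. So the function $\bar x_{G,v}$ determines the distribution of the colour of $v$ under a uniform numbering.

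Next, for each connected pattern $F$, we construct from the colour an upper bound on the number of homomorphisms from $F$ to $(G,v)$. The bound holds for every numbering and is exact for depth-first numberings. Hence any rooted graph that can display a depth-first colour of $(G,v)$ has homomorphism counts at most those of $(G,v)$. This makes the colour distributions triangular with respect to a partial order, and therefore linearly independent. Appendices A and B contain the full proof. $\square$

In particular, (1) separates the pairs of graphs that defeat any fixed level of the Weisfeiler–Leman hierarchy [5]. For classification, one channel suffices if the readout is arbitrary. With several channels, the readout can be linear.

**Corollary 1.** *Let $w$ be as in Theorem 1, and fix $N$ pairwise non-isomorphic rooted graphs. For almost every $(t_1,\dots,t_N)\in(0,1/16)^N$ and every assignment of classes $y(G,v)\in\{1,\dots,C\}$, there are $a_j\in\mathbb C$ such that, on all $N$ rooted graphs,*

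$$\sum_{j=1}^Na_j\,\bar x_{G,v}(t_j)=e^{2\pi i\,y(G,v)/C}.$$

*Proof.* By linear independence, the determinant of the $N\times N$ matrix $(\bar x_{G,v}(t_j))$ is a nonzero analytic function of $(t_1,\dots,t_N)$. It is therefore nonzero almost everywhere. $\square$

This gives one phase per class, as in [4, Theorem 1], but the labels now enter only through the readout.

We next show that neither the complex weight nor the nonlinearity can be removed. For a featureless numbered graph, let $\mathcal O(G,\pi,v)$ be the family of all numbers

$$\mathbf e_v^\top\mathbf B_1\cdots\mathbf B_k\mathbf 1,\qquad k\ge0,\quad\mathbf B_j\in\{\mathbf A_+,\mathbf A_-,\mathbf D\}.$$

On any finite set of graphs, $(\mathbf I+\mathbf D)^{-1}$ is a polynomial in $\mathbf D$. Thus $\mathcal O$ determines the state at $v$ of every linear diffusion built from Definition 1, with constant initial states and sources. This includes several channels, a different $w$ at each step, linear reaction terms and infinite-time limits.

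**Theorem 2.**

1. *For $w=\pm1$, the steady state of (1) does not depend on the numbering and is constant on 1-WL classes. For $w=-1$ and all but countably many $t\in(0,1/16)$, it distinguishes exactly the nodes that 1-WL distinguishes, on graphs of all sizes.*
2. *There are non-isomorphic featureless rooted graphs on which $\mathcal O$ has the same distribution under a uniform numbering. Hence no linear diffusion as above distinguishes them, whatever readout is applied before or after averaging.*

*Proof sketch.* The first statement follows from the analysis of the steady state. For the second, we attach gadgets that linear diffusion sees only through a Gram matrix. A dimension count gives gadgets whose Gram matrices have linearly dependent distributions. We place these gadgets in slots that can be permuted only by even permutations. The difference between the distributions for an even and an odd placement is then a vanishing determinant. See Appendix C. $\square$

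The two connected cubic graphs on six nodes are 1-WL equivalent. So, among weights on the unit circle, the conclusion of Theorem 1 holds exactly for the non-real ones.

## 4 Complex-Weighted Networks With a Shared Weight

### 4.1 Universality of CWCNs

A CWCN [4] maps the features to $\mathbf X(0)\in\mathbb C^{V\times f}$ by a multilayer perceptron (MLP). Setting its scalar rotation to one, its layers are

$$
\mathbf X(l+1)=\mathbf X(l)-\sigma\big(\mathbf L\mathbf X(l)\mathbf M^l\big),\qquad\mathbf M^l\in\mathbb C^{f\times f}. \tag{3}
$$

We take $\mathbf L$ from Definition 1, and let $\sigma$ apply ReLU separately to real and imaginary parts.

**Theorem 3.** *Let $|w|=1$ and $w\notin\mathbb R$. Fix finitely many pairwise non-isomorphic rooted graphs, each with at least two nodes, and a real target for each. Some network (3) with a linear readout has an output whose average over numberings equals the target on each of these rooted graphs.*

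*Proof sketch.* The real part of $\mathbf L$ is invertible. This lets the network apply nonlinearities at individual nodes, and hence compute every function of the colour. Linear independence of the colour distributions finishes the proof. See Appendix D. $\square$

### 4.2 Finite Depth and Sampled Numberings

Averaging over all numberings is expensive. For local tasks, a bounded number of samples is enough. Let $B(v,r)$ denote the rooted subgraph induced by the nodes within distance $r$ of $v$.

**Theorem 4.** *Let $\Xi$ be finite, $0<\theta<\pi/2$ and $t\in(0,1/16)\setminus\mathcal E$. Fix positive integers $r,b,N$ and an isomorphism-invariant function $f$ of $B(v,r)$. There is a readout with the following property. Let $G$ be a graph of any size in which every ball of radius $2r+1$ has at most $b$ nodes. Run $K=2(b+r)$ layers of (2) on $N$ independent uniform numberings. For each node $v$, the readout recovers $f$ from the $N$ values $x_v^{(K)}$ with probability at least $1-(1-1/b!)^N$.*

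*Proof sketch.* We localise the upper bounds used for Theorem 1 and take their minimum over the samples. They are all exact as soon as one sample numbers the ball in a suitable order. See Appendix D. $\square$

On this class of graphs, $x_v^{(K)}$ takes finitely many values. The required precision is therefore also independent of the graph size. Global tasks are more costly.

**Proposition 2.** *For every $m\ge1$, there are non-isomorphic featureless rooted graphs with $30m+3$ nodes and maximum degree $8$ whose root colours, under uniform numberings, are at total variation distance at most $(1-4^{-28})^m$.*

The proof is in Appendix D. The outputs of (2) and (3) are functions of the colour, so distinguishing these graphs by independent uniform runs takes $2^{\Omega(m)}$ runs. By Theorem 1, one depth-first run distinguishes them.

## 5 Discussion and Related Work

**Symmetry Breaking.** Relational pooling [6] and random node initialisation [7] obtain universality by giving the nodes identifiers. Random features serve as local identifiers in [8]. Random search networks [9] pass depth-first sequences, together with positional encodings, to a sequence model. In our setting, the network receives only edge directions, and nodes may remain indistinguishable in every run. Nerem et al. [10] prove exponential lower bounds on the number of trials with a fixed number of random node colours. Proposition 2 is an analogue for orientations, and both build on the parity construction of [5].

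**One-Channel Networks.** Amir et al. [11] and Bravo et al. [12] match 1-WL with one-dimensional features at finite depth. The argument in [12] also uses linear independence and excludes countably many parameter values. Kojelis and Lutz [13] treat rational weights under Schanuel's conjecture. Induction over layers does not directly apply to a steady state, because values that differ at every finite depth can have the same limit. We use Ax's unconditional theorem [14] instead. To our knowledge, Theorem 1 gives the first contractive one-channel network whose averaged equilibrium is a complete invariant for graphs of all sizes.

**Diffusion and Complex GNNs.** GREAD [15] adds reaction terms to real diffusion, and fixed-point GNNs go back to [16]. MagNet [17] uses a matrix like $\mathbf W$ to encode the edge directions of a directed input graph. Here the input is undirected, and the directions come from the numbering. The gain from a non-real weight consists precisely in retaining these directions. A real network that was given them separately could also use them.

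**Combinatorial Tools.** Homomorphism counts determine graphs [18], and counts from trees characterise 1-WL [19, 20]. The property of depth-first trees that we use is familiar from the theory of tree-depth [21]. Antisymmetrisation is a standard source of identities for graph partition functions [22].

**Limitations.** Theorem 1 gives no lower bound on the gap between distinct steady states and no explicit admissible $t$. It does not yield an efficient isomorphism test. The network in Theorem 3 depends on the finite family, and the constants in Theorem 4 are large. We make no claims about training or generalisation, and we report no experiments.

## 6 Conclusion and Future Work

With one shared non-real weight and a logarithmic reaction term, the averaged steady state of a complex random walk determines the graph. Real shared weights and linear dynamics both fall short of this. It would be useful to know whether polynomial reactions, such as those of GREAD, have the same power, and how much precision Theorem 1 requires on graphs with $n$ nodes.

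## A Complex Reaction–Diffusion Proofs

### A.1 Convergence

*Proof of Proposition 1.* On $\mathcal D$ we have $\|\boldsymbol\xi+\mathbf L\mathbf x\|_\infty\le4$. Let $t$ be complex with $|t|\le1/16$. The update in (2) maps $\mathcal D$ into itself, since $e^{1/4}-1<1/2$. Its Lipschitz constant is at most $2e^{1/4}/16<1/6$. It therefore has a unique fixed point $\mathbf x^*$, which is a uniform limit of holomorphic functions of $t$. For real $t>0$, its fixed points in $\mathcal D$ are exactly the steady states of (1).

On the disc $|z-1|\le1/2$ we have $\operatorname{Re}(1/z)\ge2/3$. Integrating $1/z$ along a segment gives, for $a,b$ in this disc,

$$\operatorname{Re}\big[\overline{(a-b)}(\log a-\log b)\big]\ge\tfrac23|a-b|^2.$$

Take $b=1$. If $\mathbf x\in\mathcal D$ and $|x_v-1|=1/2$, the time derivative of $|x_v-1|$ is at most $4-16/3<0$. Hence $\mathcal D$ is invariant under (1).

Now take $b=x_v^*$. At a coordinate that maximises $|x_v-x_v^*|>0$, the derivative of this quantity is at most $(2-32/3)\|\mathbf x-\mathbf x^*\|_\infty$. This gives the stated rate. $\square$

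### A.2 The Steady State Determines the Colour

We use the power series form of Schanuel's conjecture, proved by Ax.

**Ax's theorem [14].** *If $z_1,\dots,z_q\in t\,\mathbb C[[t]]$ are linearly independent over $\mathbb Q$, then $\mathbb C(t)(z_1,\dots,z_q,e^{z_1},\dots,e^{z_q})$ has transcendence degree at least $q$ over $\mathbb C(t)$.*

**Lemma 1.** *Suppose that $y_1,\dots,y_m\in t\,\mathbb C[[t]]$ satisfy*

$$y_j=t\Big(a_j+\sum_lM_{jl}\,e^{y_l}\Big)$$

*for complex constants $a_j,M_{jl}$. Then the distinct series among $1,e^{y_1},\dots,e^{y_m}$ are linearly independent over $\mathbb C$.*

*Proof.* The additive group generated by the $y_j$ is finitely generated and torsion-free. Choose a $\mathbb Z$-basis $z_1,\dots,z_q$ of it. Each $e^{y_j}$ is a Laurent monomial in $e^{z_1},\dots,e^{z_q}$, and distinct series correspond to distinct exponent vectors.

By the hypothesis, every $y_j$ belongs to the field $\mathbb C(t)(e^{z_1},\dots,e^{z_q})$. So does every $z_l$, being an integer combination of the $y_j$. By Ax's theorem, this field has transcendence degree at least $q$ over $\mathbb C(t)$. Its $q$ generators are thus algebraically independent, and distinct Laurent monomials in them are linearly independent. $\square$

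For a set $Y$ of nodes, write $n^\pm(v,Y)=|N^\pm(v)\cap Y|$ and $L(v,Y)=\sum_{z\in Y}L_{vz}$. Omitting the arguments of $n^\pm$, we have

$$
L(v,Y)=\frac{d_v\mathbb 1[v\in Y]-(n^++n^-)\cos\theta-i(n^+-n^-)\sin\theta}{d_v+1}. \tag{4}
$$

In particular,

$$
\operatorname{Re}(\mathbf L\mathbf 1)_v=(1-\cos\theta)\frac{d_v}{d_v+1}. \tag{5}
$$

The *depth* $h(v)$ is the largest number of edges in an increasing path that ends at $v$. Depth strictly increases from the earlier to the later endpoint of every edge.

**Lemma 2.** *Let $w\notin\mathbb R$. Consider a partition such that $\xi_v$ and $L(v,Y)$, for every cell $Y$, depend only on the cell of $v$. Then the partition is equitable.*

*Proof.* By (5), the cell of $v$ determines $d_v$. By (4), it then determines each difference $n^+(v,Y)-n^-(v,Y)$. Summing over $Y$ shows that it determines $|N^-(v)|$.

We claim that $H_k=\{v:h(v)<k\}$ is a union of cells. This holds for $k=0$. Suppose it holds for $k$, and let $v\notin H_k$. Every neighbour of $v$ in $H_k$ is earlier than $v$. The number of these neighbours is therefore $n^-(v,H_k)-n^+(v,H_k)$, which the cell of $v$ determines. This number equals $|N^-(v)|$ exactly when $h(v)=k$. So $H_{k+1}$ is also a union of cells.

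Depth is thus constant on cells. Consequently, at most one of $n^+(v,Y)$ and $n^-(v,Y)$ is nonzero, and their difference determines both. $\square$

**Proposition 3.** *Consider any finite collection of numbered graphs, and regard node states as functions of $t$.*

1. *If $w\notin\mathbb R$, two nodes have the same steady state if and only if they have the same colour. The steady states $x_c$ of distinct colours $c$ are linearly independent.*
2. *If $0<\theta<\pi/2$, then $x_u^{(k)}=x_v^{(k)}$ if and only if $c_k(u)=c_k(v)$.*

*Proof.* We work in the disjoint union. By induction on $k$, the value $c_k(v)$ determines $x_v^{(k)}$. Taking limits, equal colours give equal steady states.

(1) Put $\mathbf y=-t(\boldsymbol\xi+\mathbf L\mathbf x)$, so that $\mathbf x=e^{\mathbf y}$ and Lemma 1 applies. By (5), the derivative $y_v'(0)=-\xi_v-(\mathbf L\mathbf 1)_v$ has negative real part. Hence no $x_v$ is the constant $1$.

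Partition the nodes according to the function $x_v$, and let $x_Y$ be the function on the cell $Y$. The functions $1$ and $x_Y$ are linearly independent. If $x_u=x_v$, then $y_u=y_v$, and so

$$\xi_u+\sum_YL(u,Y)x_Y=\xi_v+\sum_YL(v,Y)x_Y.$$

Comparing coefficients gives

$$
\xi_u=\xi_v\quad\text{and}\quad L(u,Y)=L(v,Y)\ \text{ for every cell }Y. \tag{6}
$$

By Lemma 2 the partition is equitable, so $c(u)=c(v)$.

(2) The case $k=0$ is immediate. Suppose that the claim holds for $k$ and that $x_u^{(k+1)}=x_v^{(k+1)}$. Apply Lemma 1 to the logarithms of all states in layers $0,\dots,k$. As above, we obtain (6) for the partition by $x^{(k)}$, which is the partition by $c_k$.

Equation (5) gives $d_u=d_v$. If this degree is zero, we are done. Otherwise, since $0<\cos\theta<1$, the cell of $v$ is the only cell with $\operatorname{Re}L(v,Y)>0$. Hence $c_k(u)=c_k(v)$. Equation (4) now gives $n^\pm(u,Y)=n^\pm(v,Y)$ for every $Y$, so $c_{k+1}(u)=c_{k+1}(v)$. $\square$

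**The exceptional set.** Consider all finite rational linear combinations of the functions $x_{G,\pi,v}$ and $x^{(k)}_{G,\pi,v}$. There are countably many, and they are holomorphic on $|t|<1/16$. Let $\mathcal E$ be the set of zeros in $(0,1/16)$ of those that are not identically zero. This set is countable. For $t\notin\mathcal E$, any rational linear relation among these values at $t$ holds identically.

## B Depth-First Numbering Proofs

A *pattern* is a rooted graph $F$. Let $\hom(F;G,v)$ count the homomorphisms from $F$ to $G$ that preserve features and send the root to $v$. Write $(H,u)\preceq(G,v)$ if $\hom(F;H,u)\le\hom(F;G,v)$ for every pattern $F$.

This is a partial order on isomorphism classes, by Lovász's argument [18], which we recall. The number of injective homomorphisms from $F$ is a linear combination of the homomorphism counts of quotients of $F$. Quotients with loops or conflicting features contribute zero, and the others are patterns. Equal counts therefore give injective homomorphisms in both directions, and hence an isomorphism.

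Taking a quotient increases neither the number of nodes nor the radius, measured from the root. So the same argument shows that, for balls with at most $b$ nodes, the counts of patterns with radius at most $r$ and at most $b$ nodes determine $B(v,r)$.

Give each node of a numbered graph the label

$$\lambda(z)=(\xi_z,h(z),S(z)),\qquad S(z)=\{h(z'):z'\in N^-(z)\}.$$

The value $c_k(z)$ determines whether $h(z)<k$, and in that case it determines $\lambda(z)$.

Let $\kappa$ assign such a triple $(\xi_a,h_a,S_a)$ to each node $a$ of $F$, with $\xi_a$ the feature of $a$. Call $\kappa$ *admissible* if every edge of $F$ can be written as $ab$ with $h_a<h_b$ and $h_a\in S_b$. For each admissible $\kappa$, fix a maximum-weight spanning tree $T_\kappa$ of $F$, where the edge $ab$ has weight $\min(h_a,h_b)$. Define

$$
U_F(G,\pi,v)=\sum_{\kappa\text{ admissible}}\#\{\text{homomorphisms }\varphi:T_\kappa\to G\ \text{with}\ \varphi(\text{root})=v,\ \lambda\circ\varphi=\kappa\}. \tag{7}
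$$

Only finitely many terms are nonzero.

**Lemma 3.** *The number $U_F(G,\pi,v)$ depends only on $F$ and the colour of $v$. It satisfies*

$$U_F(G,\pi,v)\ge\hom(F;G,v),$$

*with equality if $\pi$ is depth-first.*

*Proof.* The number of label-preserving maps from a rooted tree is zero if the root label does not match. Otherwise it is a product, over the children of the root, of sums over the neighbours of $v$. The colour of $v$ determines its label and the multiset of its neighbours' colours. Induction on the height of the tree proves the first claim.

Every homomorphism $\varphi$ from $F$ induces an admissible labelling $\kappa=\lambda\circ\varphi$, and is counted in the corresponding term of (7). This proves the inequality.

Now let $\pi$ be depth-first. Every edge of $G$ joins a node to one of its descendants in the search tree, and the descendant is later. It follows that $h$ is the depth in the search tree. Also, an edge leaving the subtree of a node $z$ ends at a proper ancestor of $z$.

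Take a map $\varphi$ counted in (7), and an edge $ab$ of $F$ outside $T_\kappa$, with $h_a<h_b$. By maximality of $T_\kappa$, every edge on the tree path from $a$ to $b$ has weight at least $h_a$. The image of this path is thus a walk from $\varphi(a)$ to $\varphi(b)$ through nodes of depth at least $h_a$. Such a walk cannot leave the subtree of $\varphi(a)$. So $\varphi(a)$ is the ancestor of $\varphi(b)$ at depth $h_a$.

Since $h_a\in S_b=S(\varphi(b))$, the node $\varphi(b)$ has an earlier neighbour of depth $h_a$. That neighbour is an ancestor of $\varphi(b)$, so it equals $\varphi(a)$. Therefore $\varphi$ preserves every edge of $F$, and equality holds. $\square$

Let $\mu_{G,v}$ be the distribution of the colour of $v$ under a uniform numbering.

**Proposition 4.**

1. *Suppose that $v$ in $(G,\pi)$ and $u$ in $(H,\pi')$ have the same colour, with $G,H$ connected and $\pi$ depth-first. Then $(H,u)\preceq(G,v)$. If $\pi'$ is also depth-first, then $(H,u)\cong(G,v)$.*
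2. *The distributions $\mu_{G,v}$ of pairwise non-isomorphic rooted graphs are linearly independent.*

*Proof.* By Lemma 3, for every $F$,

$$\hom(F;H,u)\le U_F(H,\pi',u)=U_F(G,\pi,v)=\hom(F;G,v).$$

If $\pi'$ is depth-first, the inequality is an equality. This proves (1).

For (2), suppose that $\sum_ja_j\mu_{G_j,v_j}=0$ is a finite relation with every $a_j\ne0$. Choose $(G_j,v_j)$ minimal for $\preceq$ among these rooted graphs. Let $c$ be its root colour under some depth-first numbering. Then $\mu_{G_j,v_j}(c)>0$. By (1) and minimality, every other distribution in the sum gives $c$ probability zero. Hence $a_j=0$, a contradiction. $\square$

*Proof of Theorem 1.* We have $\bar x_{G,v}=\sum_c\mu_{G,v}(c)\,x_c$. Propositions 3(1) and 4(2) therefore give the first statement.

The coefficients $\mu_{G,v}(c)$ are rational. For $t\notin\mathcal E$, the numbers $\bar x_{G,v}(t)$ are thus linearly independent over $\mathbb Q$, and in particular distinct. A uniform numbering of a disconnected graph induces a uniform numbering of each component. So $\sum_v\bar x_{G,v}(t)$ determines how many nodes have each rooted component type, and hence determines $G$. This proves the second statement.

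For $t\notin\mathcal E$, equal steady-state values imply equal colours, by Proposition 3(1). The third statement now follows from Proposition 4(1). $\square$

## C Proofs for Real Weights and Linear Diffusion

*Proof of Theorem 2(1).* For real $w$, the matrix $\mathbf L$ does not depend on $\pi$. Induction in (2) shows that the steady state is constant on 1-WL classes.

The derivation of (6) is valid for every $w$ on the unit circle. For $w=-1$, equation (5) determines the degree, and (4) then determines the number of neighbours in each cell. So nodes with the same steady-state function have the same 1-WL colour. The definition of $\mathcal E$ transfers this to every $t\notin\mathcal E$. $\square$

*Proof of Theorem 2(2).* We generate a uniform numbering by giving the nodes independent uniform *positions* in $[0,1]$.

**Step 1: linearly dependent gadgets.** Let $k=30$. A *filling* $R$ is a finite multiset of three-element subsets of $\{1,\dots,k\}$. To insert $R$ at an ordered list of $k$ *terminal* nodes, add one new node for each triple in $R$, adjacent exactly to the corresponding terminals. Call the new nodes *blocks*.

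For a block $b$, let $\mathbf g_b\in\{0,1\}^{2k+1}$ consist of a $1$ followed by the indicator vectors of its later and its earlier neighbours. Put $\Gamma=\sum_b\mathbf g_b\mathbf g_b^\top$. Let $\nu_R(\,\cdot\mid\mathbf u)$ be the distribution of $\Gamma$ given distinct terminal positions $\mathbf u$. The blocks are conditionally independent, so

$$\mathbb E\Big[\prod_{p,q}Y_{pq}^{\Gamma_{pq}}\;\Big|\;\mathbf u\Big]=\prod_{S\in R}Z_S(\mathbf u,Y),$$

where $Z_S$ is the generating function for a single block with triple $S$.

Fix the relative order of the entries of $\mathbf u$. Then each $Z_S$ is a real polynomial in $k+(2k+1)^2=3751$ variables. There are $\binom{30}{3}=4060$ triples, so the $Z_S$ satisfy a nonzero polynomial relation. The product of these relations over all $k!$ orders is a nonzero relation valid for every $\mathbf u$ with distinct entries.

The monomials of this relation correspond to distinct fillings $R_1,\dots,R_J$. We obtain nonzero real numbers $a_j$ with

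$$
\sum_{j=1}^Ja_j\,\nu_{R_j}(\,\cdot\mid\mathbf u)=0\quad\text{for all such }\mathbf u. \tag{8}
$$

Here $J\ge2$, since each $\nu_{R_j}$ is a probability distribution.

**Step 2: a graph that remembers parity.** Build a *host* graph with the following nodes:

- a root $o$ and nodes $p_1,\dots,p_J$;
- terminals $z_{i,1},\dots,z_{i,k}$ adjacent to $p_i$, for each $i$;
- a node $q_\alpha$ adjacent to $o$, for each even permutation $\alpha$ of $\{1,\dots,J\}$;
- a node $q_{\alpha,j}$ adjacent to $q_\alpha$ and $p_{\alpha(j)}$, for each such $\alpha$ and each $j$.

The *types* of these nodes are $o$, $p$, $q$, $z_{\cdot,l}$ for each $l$, and $q_{\cdot,j}$ for each $j$. Attach to every node a positive number of leaves that encodes its type. These leaves also belong to the host. For a permutation $\tau$, obtain $G_\tau$ by inserting $R_{\tau(i)}$ at $(z_{i,1},\dots,z_{i,k})$ for every $i$.

An isomorphism $G_\tau\to G_{\tau'}$ preserves types. So, for some permutation $\gamma$, it maps $p_i$ to $p_{\gamma(i)}$ and $z_{i,l}$ to $z_{\gamma(i),l}$. It maps $q_{\mathrm{id}}$ to some $q_\alpha$, which forces $\gamma=\alpha$. Since the fillings are distinct, $\tau=\tau'\gamma$. Conversely, every even $\gamma$ with $\tau=\tau'\gamma$ induces an isomorphism. Hence the rooted graphs $(G_\tau,o)$ form exactly two isomorphism classes, according to the sign of $\tau$.

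**Step 3: what linear diffusion sees.** Let $\Gamma_i$ be the matrix of the filling inserted at the $i$th list of terminals. We claim that the host positions and $\Gamma_1,\dots,\Gamma_J$ determine $\mathcal O$ at $o$, independently of $\tau$.

The matrix $\Gamma_i$ determines the number of its blocks and the degrees of its terminals. Let $\mathbf M_i$ have rows $\mathbf g_b^\top$. If another configuration has the same $\Gamma_i=\mathbf M_i^\top\mathbf M_i$, its matrix is $\mathbf O_i\mathbf M_i$ for some orthogonal $\mathbf O_i$. Combine the $\mathbf O_i$ with the identity on the host. The resulting orthogonal matrix fixes $\mathbf e_o$ and $\mathbf 1$, and it intertwines the matrices $\mathbf A_\pm$ of the two configurations. It also intertwines their degree matrices, because all blocks have degree three. This proves the claim.

**Step 4: cancellation.** Condition on the host positions, and let $\mathbf u_i$ be the positions of the $i$th list of terminals. The matrices $\Gamma_i$ are independent. For any values $\Gamma_1,\dots,\Gamma_J$, equation (8) gives

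$$
\sum_\tau\operatorname{sgn}(\tau)\prod_i\nu_{R_{\tau(i)}}(\Gamma_i\mid\mathbf u_i)
=\det\big[\nu_{R_j}(\Gamma_i\mid\mathbf u_i)\big]_{i,j}=0.
$$

By Step 3, the distributions of $\mathcal O$ summed over even $\tau$ and over odd $\tau$ coincide. By Step 2, these sums are $J!/2$ times the distributions for two non-isomorphic rooted graphs. $\square$

## D Network and Sampling Proofs

*Proof of Theorem 3.* Work on the disjoint union of all numberings of the given graphs. Call a function on its nodes *computable* if it is a complex linear combination of the final channels of some network (3).

A zero column in $\mathbf M^l$ leaves the corresponding channel unchanged. We can therefore run networks one after another in disjoint channels, so the computable functions form a vector space. The input MLP provides all functions of $\xi$. If $g$ is computable, then so is $\sigma(\mathbf Lg)$, by writing into an unused channel initialised to zero.

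The identity

$$2|\operatorname{Re}z|=\sigma(z)+\sigma(-z)-i\big(\sigma(iz)+\sigma(-iz)\big)$$

shows that $|\operatorname{Re}\mathbf Lg|$ is computable. By (5), $\operatorname{Re}\mathbf L\mathbf 1>0$. Hence, for large real $a$, the function

$$\operatorname{Re}\mathbf Lg=|\operatorname{Re}\mathbf L(g+a\mathbf 1)|-|\operatorname{Re}\mathbf L(a\mathbf 1)|$$

is also computable.

Write $\mathbf L=\mathbf R+i\mathbf J$ with $\mathbf R,\mathbf J$ real, and let $\mathcal F$ be the space of real-valued computable functions. Applying the above to $g$ and $-ig$ shows that $\mathcal F$ is closed under $\mathbf R$, $\mathbf J$ and $g\mapsto|\mathbf Rg|$. Since $|\cos\theta|<1$, the matrix $\mathbf R$ is strictly diagonally dominant. Its inverse is a polynomial in $\mathbf R$, so $\mathcal F$ is closed under $g\mapsto|g|$.

Partition the nodes by the values of all functions in $\mathcal F$. Some single $g\in\mathcal F$ separates the cells. Piecewise linear functions of $g$ belong to $\mathcal F$, so $\mathcal F$ contains the indicator of every cell. Applying $\mathbf R$ and $\mathbf J$ to these indicators verifies the hypothesis of Lemma 2. Hence the partition is equitable, and $\mathcal F$ contains every real function of the colour.

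By Proposition 4(2), there is a real function $g$ of the colour such that $\sum_c\mu_{G,v}(c)g(c)$ equals the prescribed target for each of the given rooted graphs. $\square$

*Proof of Theorem 4.* By Proposition 3(2) and the definition of $\mathcal E$, the number $x_v^{(K)}(t)$ determines $c_K(v)$.

Call a node *active* if its depth is less than $b$ and it lies within distance $r$ of a node of depth zero. The value $c_{b+r}$ determines whether a node is active, and determines its label if it is.

Let $F$ be a pattern with radius at most $r$ and at most $b$ nodes. Set $U_F'=\infty$ if $B(v,r)$ contains an inactive node. Otherwise, define $U'_F$ by (7), counting only maps into active nodes. The recursion in Lemma 3 shows that $c_K(v)$ determines $U'_F$. Every rooted homomorphism from $F$ has its image in $B(v,r)$, so for every numbering

$$U'_F\ge\hom(F;G,v).$$

Fix the following order on $B(v,2r+1)$. First list $B=B(v,r)$ in a depth-first order of that induced graph, starting at $v$. Then list the remaining nodes in order of nondecreasing distance from $v$. A uniform numbering induces this order with probability at least $1/b!$. Suppose that it does.

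All earlier neighbours of nodes of $B$ lie in $B$. The labels on $B$ are therefore those of the depth-first numbered graph $B$, and all its nodes are active.

Every node of $B(v,2r+1)$ other than $v$ has an earlier neighbour. Thus a node at distance $r+1$ from $v$ has no node of depth zero within distance $r$, and is inactive. It follows that all maps counted by $U'_F$ stay inside $B$. Lemma 3, applied to $B$, gives

$$U'_F=\hom(F;B,v)=\hom(F;G,v)$$

for all these patterns simultaneously.

The readout takes the minimum of each $U'_F$ over the $N$ samples. With probability at least $1-(1-1/b!)^N$, all these minima are the true counts. The counts determine $B(v,r)$, as shown in Appendix B, and hence determine $f$. $\square$

*Proof of Proposition 2.* For $\eta\in\{0,1\}^m$, construct $G_\eta$ as follows. Start with nodes $a_{i,j}$ for $0\le i\le m$ and $j\in\{0,1\}$. Take $a_{0,0}$ as the root, and attach a leaf to $a_{m,0}$.

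For each *layer* $1\le i\le m$ and each $j,l\in\{0,1\}$, add a hub adjacent to $a_{i-1,j}$, to $a_{i,l}$ and to six private nodes $0,\dots,5$. If $j+l\equiv\eta_i\pmod2$, join the private nodes in a hexagon, in cyclic order. Otherwise join them in the triangles $\{0,1,2\}$ and $\{3,4,5\}$. The graph has $30m+3$ nodes and maximum degree $8$.

For $0<i<m$, exchanging $a_{i,0}$ and $a_{i,1}$ flips $\eta_i$ and $\eta_{i+1}$. So the rooted isomorphism class depends only on the parity of $\sum_i\eta_i$. To recover this parity, delete every node of degree eight whose neighbourhood contains a triangle. The root remains connected to the original unique leaf exactly when the parity is even. Hence the two classes are different.

Give the nodes independent uniform positions. Call a layer *good* if each of its four hubs has position in $(0,1/4)$, and each of its private nodes with residue $j\in\{0,1,2\}$ modulo three has position in $((j+1)/4,(j+2)/4)$. The layers are good independently, each with probability $4^{-28}$.

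In both the hexagon and the two triangles, each private node has exactly one private neighbour in each of the other two residue classes. If layer $i$ is good, flipping $\eta_i$ therefore preserves the root colour. Indeed, in the union of the two graphs, group the private nodes of layer $i$ by hub and residue, and pair every other node with its copy. This partition is equitable.

Finally, choose $\eta$ uniformly among the even vectors, independently of the positions. Flip its coordinate at the first good layer, or at layer one if no layer is good. Given the positions, the result is uniform among the odd vectors. This couples the two distributions of root colours so that they differ with probability at most $(1-4^{-28})^m$. $\square$
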